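# Fully Dynamic Algorithms for the Label Propagation Operator on Signed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Opinion dynamics with stubborn leaders and semi-supervised classification on signed networks are both governed by the label propagation operator $\boldsymbol Q$. Sun and Zhang estimate this operator on a fixed graph and name dynamic graphs as a next step. We present DynamicQ, a data structure for arbitrary undirected signed graphs that supports edge insertions, edge deletions, sign flips and label changes. It returns any entry of $\boldsymbol Q$, or any propagated label, within additive error $\epsilon$. For $n$ nodes, polynomially bounded weights and $\epsilon=n^{-o(1)}$, its amortized time is $n^{o(1)}$ against an oblivious adversary. It also maintains $(1\pm\epsilon)$-approximate effective resistances between all pairs of vertices. The best previous fully dynamic bound for that problem was $n^{2/3+o(1)}$, and subpolynomial time was known only for insertions. The key ingredient is a sparse random walk estimator of the Schur complement whose sampling rates never need to decrease.

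## 1 Introduction

Relations of trust and hostility change over time: ties form, break and reverse their sign. On a signed graph with labeled nodes $V_L$ and unlabeled nodes $V_U$, the influence of labels is recorded by $\boldsymbol Q=-\boldsymbol L_{U,U}^{-1}\boldsymbol L_{U,L}$. This matrix gives the equilibrium of the leader-follower DeGroot model and the harmonic classifier of semi-supervised learning [1, 2].

Sun and Zhang [1] estimate $\boldsymbol Q$ by sampling signed multi-rooted spanning trees, and they propose extending their algorithms to dynamic signed graphs. The difficulty is that a single update can alter every row of $\boldsymbol Q$, while absorbing walks can be polynomially long.

The problem also contains a basic question about dynamic Laplacians. To measure the effective resistance between $u$ and $v$, label $v$ with $0$, attach a node labeled $1$ to $u$ through a test resistor, and read the value at $u$. The best fully dynamic algorithm for effective resistances takes $n^{2/3+o(1)}$ time per operation [5]. Goranci et al. [6] recently reached subpolynomial time under insertions and left deletions open.

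This paper solves both problems. Its contributions are the following:

- We prove that a Schur complement onto a terminal set $T$ can be estimated from $\widetilde O(|T|)$ random walks, launched at rates that only grow as terminals are added and edges between them are deleted (Theorems 4.2 and 4.3).
- We build DynamicQ on this estimator. On instances of size $N$, it maintains label propagation and effective resistances in amortized time $N^{o(1)}\exp(O(\sqrt{\log N\log(1/\epsilon)}))$ (Theorems 4.7 and 4.8).
- We show that, under the OMv conjecture, subpolynomial time extends neither to polynomially small error nor to directed graphs (Proposition 5.1).

## 2 Related Work

Earlier work bears on this paper in three ways.

**Label propagation.** Harmonic label propagation is due to Zhu et al. [2]. On static signed graphs, $\boldsymbol Q$ has been estimated by truncated walks [3] and by spanning trees [1], at a cost that depends on absorption times. Peng et al. [7] maintain random walk quantities in fully dynamic expanders by storing short walks. We use stored walks inside expanders in the same spirit. Signs are removed by Gremban's double cover [12].

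**Dynamic Schur complements.** Durfee et al. [4] estimate a Schur complement by launching walks from every edge and truncating them as terminals arrive. Gao et al. [8] control the congestion of these walks, and Chen et al. [5] apply the construction recursively. Each level of that recursion multiplies the number of updates by a polynomial in the size reduction factor.

The closest work is [6]. It removes this growth for insertions by adding auxiliary terminals, chosen by multiplicative weights, and then sparsifying with resistance estimates that stay valid only while resistances decrease. We keep its recursive outline and its idea of auxiliary terminals. Our estimator needs no separate sparsification step, which is what permits deletions.

**Sampling and electrical flows.** Sampling edges by leverage is due to Spielman and Srivastava [20]. Scores like those of Section 4.1 appear in the static subspace sparsifiers of Li and Schild [9], and are used here to set the rates of walks. The analysis combines the supermartingale of Bercu and Touati [13] with the method of mixtures [14]. Our choice of auxiliary terminals is a sampling argument in the style of Clarkson [15]. Lemma B.1(b) is related to the localization argument of [10].

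## 3 Preliminaries

This section fixes the definitions and the dynamic model. Cited tools are stated in Appendix A.

### 3.1 Graph and Matrix Definitions

A signed graph has a symmetric weight matrix $\boldsymbol W$ and Laplacian $\boldsymbol L=\boldsymbol D-\boldsymbol W$, where $\boldsymbol D_{ii}=\sum_j|\boldsymbol W_{ij}|$.

A *network* $A$ is an undirected multigraph with conductances $c_e>0$ and weighted degrees $d_v$. We identify it with its Laplacian. For $e=(u,v)$, write $\nabla_e f=f(u)-f(v)$, and let $\mathcal E(f)=\sum_e c_e(\nabla_ef)^2$ be the energy.

The effective resistance is $R_A$, and the *leverage* of $e$ is $\tau_e(A)=c_eR_A(e)\le1$. By Foster's theorem, leverages sum to the number of vertices minus the number of components. The *voltage* $\Phi_A(x;z_1,z_0)$ is the probability that the random walk from $x$ reaches $z_1$ before $z_0$.

We say that $A'$ *$\delta$-matches* $A$ on a vertex set $S$ if any two or three distinct vertices of $S$ that are connected in $A$ are connected in $A'$ and satisfy
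$$|\ln (R_{A'}/R_A)|\le\delta,\qquad |\Phi_{A'}-\Phi_A|\le\delta .$$
Errors add when matchings are composed.

### 3.2 Random Walks and Excursions

Let $A$ be connected, and let $T\neq\emptyset$ be a set of *terminals*. Merging $T$ into one vertex gives $A/T$. An *excursion* $w$ is a walk $x_0,\dots,x_r$ along edges $f_1,\dots,f_r$, with $r\ge1$, whose ends are terminals and whose interior vertices are not. Its mass is
$$\mu(w)=\prod_{i=1}^r c_{f_i}\Big/\prod_{i=1}^{r-1}d_{x_i}.$$
We write $R_A(w)=R_A(x_0,x_r)$.

By the Neumann series, the Schur complement $\mathrm{Sc}(A,T)$ is the network with one edge $(x_0,x_r)$ of conductance $\mu(w)/2$ for each excursion $w$ [4]. If a network $K$ meets $A$ only in $T$, then $\mathrm{Sc}(A,T)+K$ and $A+K$ have the same resistances and voltages on $T\cup V(K)$.

### 3.3 Label Propagation on Dynamic Signed Graphs

The graph starts without edges. An *update* inserts or deletes an edge, changes its sign or weight, or sets or removes a label $y_j\in[-1,1]$. A *query* asks for $\boldsymbol Q_{ij}$ or $(\boldsymbol Q\boldsymbol y_L)_i$, where the component of $i$ contains a labeled node and $\boldsymbol Q$ is taken on that component. Operations arrive online, but their sequence is fixed in advance.

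The parameter $N$ bounds the numbers of nodes and operations. Absolute weights lie in $[1/N,N]$, and $1/N\le\epsilon\le1/2$. Thus $N=n^{O(1)}$ covers polynomial weights and polynomially many operations. Real arithmetic and uniform, binomial and Poisson draws have unit cost.

We take $N$ large and set $\lambda=\lceil\ln^2N\rceil$. The notation $\widetilde O$ hides powers of $\lambda$, and *w.h.p.* means with probability at least $1-N^{-C}$ for any fixed $C$. Networks given to our subroutines have $N^{O(1)}$ edges and conductances in $[2^{-\lambda},2^\lambda]$, as verified in Appendix B.6. Their finite resistances and total weighted degree are therefore at most $2^{2\lambda}$.

## 4 Harmonic Score Framework

We shrink a network by a factor of about $k$, while passing on a number of changes per update that does not depend on $k$. Throughout, $\delta\le1/2$ is the error of one level. The integer $k$ satisfies $\max(\chi,\lambda,1/\delta)\le k\le N^{O(1)}$, where $\chi=N^{o(1)}$ comes from Tool A.4. Omitted proofs are in Appendix B.

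### 4.1 Harmonic Scores

The *harmonic score* of an edge is
$$s_e=\tau_e(A)-\tau_e(A/T).$$

**Lemma 4.1.** *There is a map $\psi:V(A)\to\mathbb R^{|T|-1}$, harmonic outside $T$, such that $s_e=c_e\|\nabla_e\psi\|^2$ for every edge and $R_A(a,b)=\|\psi(a)-\psi(b)\|^2$ for all $a,b\in T$. Moreover, $\sum_es_e=|T|-1$.*

*Proof.* For any energy-orthonormal basis $(\varphi_j)$ of functions modulo constants, $R_A(u,v)=\sum_j(\varphi_j(u)-\varphi_j(v))^2$. This space is the orthogonal sum of the functions vanishing on $T$ and the functions harmonic outside $T$. The first summand contributes $R_{A/T}(u,v)$. Let $\psi$ list an orthonormal basis of the second, which has dimension $|T|-1$. □

Adding a terminal can only lower $\tau_e(A/T)$. Deleting an edge between terminals can only raise the remaining $\tau_e(A)$, and it leaves $A/T$ unchanged apart from a loop. Hence scores never decrease, although their sum remains $|T|-1$.

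Call rates $(p_f)$ *admissible* if, for every edge $f$,
$$1/k\le p_f\le 11\qquad\text{and}\qquad p_f\ge\sum_{e:\ e\cap f\ne\emptyset}s_e .$$
The *length* of an excursion is $\ell(w)=\sum_{i}p_{f_i}/c_{f_i}$, with repeated edges counted each time.

**Theorem 4.2.** *For admissible rates, the excursions with $R_A(w)>400\lambda\,\ell(w)$ have total mass at most $2^{-10\lambda}$.*

The reason is that $\psi$ turns the walk into a martingale. The resistance $R_A(w)$ is its squared displacement, and $\ell(w)$ bounds its quadratic variation.

### 4.2 Probe Estimator and Theoretical Guarantee

A *probe* from an edge $f$ orients $f$ at random, runs independent walks from both ends until they reach $T$, and joins them through $f$ into an excursion.

Set $\rho=\lambda^5/\delta^2$. Each edge $f$ independently launches $\mathrm{Poisson}(\rho p_f)$ probes. The network $\widetilde H$ has one edge between the ends of each probe $w$. Its conductance is $\kappa_w=1/(\rho\,\ell(w))$, rounded to a power of $e^{\delta/\lambda}$.

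A probe from $f_i$ produces $w$, with the launching edge in position $i$, with probability $\mu(w)/(2c_{f_i})$. The probes therefore form a Poisson process with intensity
$$\nu_w=\tfrac12\rho\,\mu(w)\,\ell(w),\qquad\text{so that}\qquad \nu_w\kappa_w=\mu(w)/2. \tag{1}$$
Before rounding, $\widetilde H$ is thus an unbiased estimator of $\mathrm{Sc}(A,T)$.

**Theorem 4.3.** *Let the rates be admissible, and let $K$ be a fixed network meeting $A$ only in $T$. W.h.p., $\widetilde H+K$ $\delta$-matches $A+K$ on $T\cup V(K)$.*

Spectral approximation alone does not control individual voltages, so that part of the theorem needs its own argument.

### 4.3 Score Tracking and Recourse Reduction

A *phase* starts with a connected network $A$ on $n$ vertices with maximum degree $3$. Put $b=\lceil n/k\rceil$. The phase receives a fixed sequence of $O(b)$ *requests*. Each request makes a vertex terminal or deletes an edge between terminals, and $A$ remains connected.

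Scores are needed only to additive accuracy $O(1/k)$, which makes it possible to track them locally.

**Theorem 4.4.** *In total time $n\,\mathrm{poly}(k)$, one can choose initial terminals $T_0$ and maintain rates such that w.h.p.:*

1. *$|T_0|=\widetilde O(b)$. A walk from any vertex visits at most $2k\lambda$ distinct vertices before reaching $T_0$, except with probability $e^{-\lambda}$.*
2. *The rates are always admissible, are multiples of $1/k$, and never decrease.*
3. *At all times $\sum_fp_f\le5|T|+\widetilde O(b)$, where deleted edges keep their last rate.*

*This remains true when further terminals are added adaptively.*

Next we ensure that a new terminal cuts few probes. Represent $p_f$ by $kp_f$ *tokens* on $f$. For $v\notin T$, let $h_T(x,v)$ be the probability that the walk from $x$ visits $v$ before $T$. The *load* of a block $\mathcal B$ of tokens at $v$ is
$$\frac1k\sum_{\text{tokens of }\mathcal B\text{ on }(x,x')}\big(h_T(x,v)+h_T(x',v)\big).$$
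The load of a fixed block never increases during a phase. Set $\Lambda=180\lambda^2$.

**Theorem 4.5.** *Assume Theorem 4.4(1), and let $P=|\mathcal B|/k$. In time $|\mathcal B|\,\mathrm{poly}(k)$, one can add at most $P/(10\lambda)$ terminals so that w.h.p. the load of $\mathcal B$ is at most $\Lambda$ everywhere.*

We call this *relieving* the block.

*Proof.* If $2P\le\Lambda$, there is nothing to do. Otherwise start with $O=V(A)\setminus T$ and repeat the following $\lambda$ times, stopping early if $O$ becomes empty.

Run $\lambda$ fresh walks from each end of each token, using Lemma B.2. Keep in $O$ only the nonterminals whose empirical load exceeds $3\Lambda/4$. Then draw $r=\lceil16P/\Lambda\rceil$ independent uniform vertices of $O$ and make them terminals.

By Chernoff's bound, w.h.p. filtering keeps every vertex of load above $\Lambda$ and removes every vertex of load at most $\Lambda/2$.

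Fix an infinite walk and order $O$ by first visits. The expected number of vertices of $O$ preceding the first drawn one is
$$\sum_{i=1}^{|O|}(1-i/|O|)^r\le|O|/r.$$
The expected total load remaining on $O$ is therefore at most $2P|O|/r\le\Lambda|O|/8$. Hence at most $|O|/4$ vertices, in expectation, still have load above $\Lambda/2$. After $\lambda$ rounds, w.h.p. no load exceeds $\Lambda$. Finally, $\lambda r\le18\lambda P/\Lambda=P/(10\lambda)$. □

### 4.4 Algorithm Design and Analysis

Tokens are numbered in order of creation. Algorithm 1 runs once at the start of a phase and once after each request.

**Algorithm 1: DynamicQ, one level**

1. Apply the request. Update the rates and create the corresponding tokens.
2. While some token is unprocessed:
   - Let $i$ be the first such token, and let $2^j$ be the largest power of two dividing $i$.
   - Relieve the block of tokens $i-2^j+1,\dots,i$, and mark token $i$ processed.
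   - Update the rates and create the corresponding tokens.
3. Truncate both walks of each probe at their first terminal. Discard the probes launched from a deleted edge.
4. Launch $\mathrm{Poisson}(\rho/k)$ probes from each new token.
5. Recompute the affected lengths and report the changes to $\widetilde H$.

Steps 1 and 2 never read the probes.

**Theorem 4.6.** *W.h.p., Algorithm 1 has the following properties over a phase.*

1. *After each request, Theorem 4.3 applies to $\widetilde H$, for any $K$ that does not depend on the probes.*
2. *$\widetilde H$ undergoes $\widetilde O(b/\delta^3)$ edge changes, including its construction.*
3. *The total time is $n\,\mathrm{poly}(k)$.*
4. *The conductances of $\widetilde H$ lie within a factor $N^{O(1)}$ of the range of those of $A$.*

Applying this reduction recursively gives the main results.

**Theorem 4.7.** *There is a randomized data structure for networks under edge insertions and deletions. For connected query vertices, it returns effective resistances within a factor $1\pm\epsilon$ and voltages within additive error $\epsilon$. For any fixed sequence of at most $N$ operations with conductances in $[1/N,N]$, w.h.p. all answers are correct and the amortized time per operation is*
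$$N^{o(1)}\exp\!\Big(O\big(\sqrt{\log N\,\log(1/\epsilon)}\big)\Big). \tag{2}$$

**Theorem 4.8.** *In the model of Section 3.3, w.h.p. DynamicQ answers every query $\boldsymbol Q_{ij}$ or $(\boldsymbol Q\boldsymbol y_L)_i$ within additive error $\epsilon$, in amortized time (2) per update or query.*

*Proof.* Give each node two copies $i^+,i^-$. A positive edge joins copies of equal sign and a negative edge joins copies of opposite sign, with conductance $|\boldsymbol W_{ij}|$. On this cover, the harmonic extension of the values $\pm y_j$ at $j^\pm$ equals $\pm(\boldsymbol Q\boldsymbol y_L)_i$ at $i^\pm$.

Add poles $z_1,z_0$ joined by a unit edge, and round the labels to multiples of $N^{-2}$. For each labeled $j$, join $j^\pm$ to $z_1$ with conductance $N^4(1\pm y_j)/2$ and to $z_0$ with conductance $N^4(1\mp y_j)/2$, omitting zero conductances.

Let $F=2\Phi(\cdot\,;z_1,z_0)-1$. Since $|F|\le1$ and $\boldsymbol D_{jj}\le N^2$, harmonicity at $j^\pm$ gives $|F(j^\pm)\mp y_j|\le2N^{-2}$. By the maximum principle, $F(i^+)$ is within $3N^{-2}$ of the true $(\boldsymbol Q\boldsymbol y_L)_i$.

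For entry queries, keep a second instance with all labels zero and temporarily set $y_j=1$. Each operation causes $O(1)$ network operations, so Theorem 4.7 applies with parameters $N^5$ and $\epsilon/4$. □

## 5 Limits of the Guarantee

The OMv conjecture implies the following [18]. Given an $r\times r$ Boolean matrix $M$, no bounded-error algorithm computes the Boolean products $u^\top Mv$ for $r$ online pairs $(u,v)$ in time $r^{3-\Omega(1)}$. The reductions below are routine, and related ones appear in [7, 19].

**Proposition 5.1.** *Under the OMv conjecture, amortized time $N^{o(1)}$ is impossible (a) for $\epsilon=N^{-c}$ with any fixed $0<c\le1$, and (b) on directed graphs with $\epsilon=1/3$.*

*Proof.* Take a node $x$, a node for each row and column, and nodes $z_1,z_0$ labeled $1$ and $0$. Add unit edges from $x$ to the rows in $u$, from rows to columns according to $M$, and from the columns in $v$ to $z_1$. Processing all pairs takes $O(r^2)$ operations.

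(a) Make the edges undirected, and join every unlabeled node to $z_0$ with weight $r^3$. If $u^\top Mv=1$, the value at $x$ is at least $r^{-9}/2$. Otherwise reaching $z_1$ takes at least five steps, so the value is $O(r^{-10})$. Take $r=\lfloor N^{c/10}\rfloor$.

(b) Add unit arcs from all rows and columns to $x$, and an arc of weight $r^{-3}$ from $x$ to $z_0$. The value at $x$ is $0$ if $u^\top Mv=0$, and $1-O(1/r)$ otherwise. Take $N=r^3$. □

## 6 Conclusion

Label propagation on signed graphs and all-pairs effective resistances can be maintained under insertions and deletions in subpolynomial amortized time, for every error $N^{-o(1)}$. The bound is independent of absorption times, the number of labels and the number of negative cycles.

The result is asymptotic, its overhead is large, and it has not been implemented. Worst-case update time and adaptive adversaries are not addressed.

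## A Notations and Cited Tools

For $e=(u,v)$, let $\boldsymbol b_e=\boldsymbol e_u-\boldsymbol e_v$. The symbol $\preceq$ denotes the semidefinite order.

**Tool A.1** [16]. Suppose independent positive semidefinite $d\times d$ matrices have norm at most $\alpha$, and their expectations sum to $\boldsymbol I$. For $0<\eta<1$, all eigenvalues of their sum lie in $[1-\eta,1+\eta]$, except with probability $2de^{-\eta^2/(3\alpha)}$. The same bound holds for Poisson sums, as limits of Bernoulli sums.

**Tool A.2** [17]. If a continuous-time martingale starts at $0$, has jumps at most $a$ in absolute value, and has predictable quadratic variation at most $v$, then $\Pr(|M_t|\ge z)\le2\exp(-z^2/(2v+2az))$.

**Tool A.3** [10]. In any weighted network on $n$ vertices, let $Y_{ef}=\sqrt{c_ec_f}\,\boldsymbol b_e^\top A^{+}\boldsymbol b_f$. The matrix $(|Y_{ef}|)$ has spectral norm $O(\log^2n)$.

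**Tool A.4** [11]. Given $\phi\in(0,1)$ and an unweighted graph with $m\le3N$ edges undergoing deletions, one can deterministically maintain a growing set of at most $\chi\phi m$ edges whose removal leaves only components of conductance at least $\phi$. The total time is $\chi m/\phi^2$, where $\chi=N^{o(1)}$.

## B Proofs

### B.1 Proof of Theorem 4.2

Fix the first step, from $x_0$ to $x_1$ along $f_1$. On these excursions, $\mu$ is $c_{f_1}$ times the law of the walk from $x_1$ stopped at $T$. The increments $D_i=\psi(x_i)-\psi(x_{i-1})$, for $i\ge2$, are martingale differences. Put
$$M=\sum_{i\ge2}D_i,\qquad \Sigma=\sum_{i\ge2}\Big(D_iD_i^\top+\mathbb E[D_iD_i^\top\mid x_{i-1}]\Big).$$
By Lemma 4.1 and admissibility,
$$\|D_i\|^2=\frac{s_{f_i}}{c_{f_i}}\le\frac{p_{f_i}}{c_{f_i}},\qquad \mathbb E[\|D_i\|^2\mid x_{i-1}]=\frac{\sum_{e\ni x_{i-1}}s_e}{d_{x_{i-1}}}\le\frac{p_{f_i}}{c_{f_i}}.$$
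Hence $\operatorname{tr}\Sigma\le2\ell(w)$.

For every real $t$, we have $e^{t-t^2/2}\le1+t+t^2/2$. A centered variable $X$ therefore satisfies $\mathbb Ee^{X-X^2/2}\le e^{\mathbb EX^2/2}$. Applying this at each step and using Fatou's lemma gives, for every vector $\xi$,
$$\mathbb E\exp\big(\xi^\top M-\tfrac12\xi^\top\Sigma\xi\big)\le1.$$
Averaging over $\xi\sim\mathcal N(0,\boldsymbol I/v)$, for fixed $v>0$, yields
$$\mathbb E\Big[\det(\boldsymbol I+\Sigma/v)^{-1/2}\exp\Big(\tfrac1{2v}M^\top(\boldsymbol I+\Sigma/v)^{-1}M\Big)\Big]\le1 .$$
When $\operatorname{tr}\Sigma\le v$, the determinant is at most $e$ and the inverse is at least $\boldsymbol I/2$. By Markov's inequality,
$$\Pr\big(\operatorname{tr}\Sigma\le v,\ \|M\|^2\ge40\lambda v\big)\le e^{1/2-10\lambda}. \tag{3}$$

Suppose $R_A(w)>400\lambda\ell(w)$. Then $2^{-2\lambda}\le\ell(w)\le2^{2\lambda}$. Choose a power of two $v$ with $2\ell(w)\le v<4\ell(w)$. The first step has squared displacement at most $\ell(w)$, so $R_A(w)\le2\ell(w)+2\|M\|^2$. It follows that $\|M\|^2\ge160\lambda\ell(w)\ge40\lambda v$, and the event in (3) occurs.

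There are $O(\lambda)$ possible values of $v$. Summing over them and over first steps bounds the mass by $O(\lambda)2^{2\lambda}e^{-10\lambda}\le2^{-10\lambda}$. □

### B.2 Two Auxiliary Lemmas

Fix distinct vertices $x,z_1,z_0$ of a connected network. Let $F=\Phi(\cdot\,;z_1,z_0)$. Let $\boldsymbol G$ be the inverse of the Laplacian with both poles grounded, extended by zeros, and let $g=\boldsymbol G\boldsymbol e_x$.

**Lemma B.1.**

*(a) Adding conductance $\kappa$ on a pair $e$ changes $F(x)$ by $-\kappa\nabla_eg\,\nabla_eF/(1+\kappa r_e)$, where $|\nabla_eg|\le r_e\le R(e)$.*

*(b) If $0\le c'_e\le c_e$ and $C'=\sum_ec'_e>0$, then $\sum_ec'_e|\nabla_eg||\nabla_eF|\le2\sqrt{\ln(1+C'g(x))}$.*

*Proof.* (a) This is the Sherman–Morrison formula with $r_e=\boldsymbol b_e^\top\boldsymbol G\boldsymbol b_e$. The vector $\boldsymbol G\boldsymbol b_e$ is the potential of a unit current across $e$ when the poles are merged. Its values lie in an interval of length $r_e\le R(e)$ containing zero, and its value at $x$ is $\nabla_eg$.

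(b) For $e=(u,v)$, put $a_e=g(u)+g(v)+2/C'$. The inequality $(s-t)^2/(s+t)\le\frac12(s-t)\ln(s/t)$ for $s,t>0$ gives
$$\sum_ec'_e\frac{(\nabla_eg)^2}{a_e}\le\frac12\sum_ec_e\,\nabla_eg\,\nabla_e\ln(1+C'g)=\frac12\ln(1+C'g(x)).$$
The walk from $x$, stopped at the poles, visits a non-pole $u$ an expected $d_ug(u)$ times. Thus $\sum_ec_e(g(u)+g(v))(\nabla_eF)^2$ is the expected quadratic variation of $F$ along this walk, which equals $F(x)(1-F(x))\le1/4$. Hence $\sum_ec'_ea_e(\nabla_eF)^2\le9/4$. Cauchy–Schwarz finishes the proof. □

Integrating the derivative $\partial F(x)/\partial c_e=-\nabla_eg\,\nabla_eF$ gives two consequences.

- **(c)** If the total conductance and all resistances are $2^{O(\lambda)}$, scaling conductances by factors in $[e^{-\eta},e^{\eta}]$, with $\eta\le1$, gives an $O(\eta\sqrt\lambda)$-matching network.
- **(d)** Adding edges with $\sum_e\kappa_eR(e)\le\eta$ gives an $\eta$-matching network.

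In both cases, the resistance bound follows by comparing Laplacians.

**Lemma B.2.** *Under Theorem 4.4(1), a walk stopped at $T\supseteq T_0$ can be sampled w.h.p. in time $\mathrm{poly}(k)$ in the following form: its vertices in order of first visit, together with the number of traversals of each edge between consecutive first visits.*

*Proof.* Let $S$ be the set visited so far. Let $\boldsymbol P$ be the chain on $S$ and its outside neighbors, with those neighbors absorbing. Its expected absorption time is at most $2^{4\lambda}$, so w.h.p. it is absorbed within $2^{6\lambda}$ steps.

Compute the powers $\boldsymbol P^{2^j}$ and draw the position after $2^{6\lambda}$ steps. For $j=6\lambda,\dots,1$, keep the number of time blocks of length $2^j$ having each pair of endpoints $(u,v)$. Draw their midpoints $z$ multinomially, with weights $\boldsymbol P^{2^{j-1}}_{uz}\boldsymbol P^{2^{j-1}}_{zv}$. The blocks of length one give the traversal counts. Repeat for each of the $O(k\lambda)$ first visits. □

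### B.3 Proof of Theorem 4.3

Remove the exceptional excursions of Theorem 4.2 from $\mathrm{Sc}(A,T)$, and call the result $H$. The removed edges have total leverage at most $2^{-8\lambda}$. Hence $H\succeq\mathrm{Sc}(A,T)/2$, and by (d) their effect is negligible. They also have $\ell(w)\le2^{2\lambda}$, so by (1) w.h.p. none is sampled. By (c), rounding will cost $O(\delta/\sqrt\lambda)$.

It remains to analyze the unrounded Poisson sample of $H$. Its edges $w$ have $c_w=\nu_w\kappa_w$ and
$$\kappa_wR_H(w)\le800\lambda/\rho\le\alpha:=\delta^2/\lambda^3.$$

Give each probe an independent uniform time in $[0,1]$, and let $\widetilde H_t$ consist of the probes with time at most $t$. By Tool A.1, w.h.p.
$$(1-\delta/4)H\preceq\widetilde H_1\preceq(1+\delta/4)H,\qquad \widetilde H_{1/2}\succeq H/4.$$
The first statement proves the resistance bound.

For voltages, fix a triple in the component containing $T$, since other components are unaffected. Let $\Phi_t$ be its voltage in
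$$H_t=K+(1-t)H+\widetilde H_t .$$
Stop the process at $t=1/2$ if $\widetilde H_{1/2}\not\succeq H/4$. While it runs, $H_t\succeq K+H/4$. Let $F$, $g$ and $r_w$ refer to $H_t$. Then
$$\kappa_w|\nabla_wg|\le\kappa_wr_w\le4\alpha,\qquad \sum_wc_w|\nabla_wg||\nabla_wF|=O\Big(\frac{\sqrt\lambda}{1-t}\Big), \tag{4}$$
where the second bound is Lemma B.1(b) applied to the edges $(1-t)H$.

Between arrivals, $\Phi_t$ has derivative $\sum_wc_w\nabla_wg\nabla_wF$. Probe $w$ arrives at rate $\nu_w$ and causes the jump in Lemma B.1(a). The net drift is therefore
$$\sum_wc_w\nabla_wg\,\nabla_wF\,\frac{\kappa_wr_w}{1+\kappa_wr_w}.$$
By (4), jumps are at most $4\alpha$, and both the drift and the rate of predictable quadratic variation are $O(\alpha\sqrt\lambda/(1-t))$. Up to $t_1=1-2^{-\lambda}$, each integrates to $O(\alpha\lambda^{3/2})$. Tool A.2 gives $|\Phi_{t_1}-\Phi_0|\le\delta/4$, except with probability $e^{-\lambda}$.

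W.h.p. no probe arrives after $t_1$, because the total intensity is $N^{O(1)}$. On $[t_1,1]$, the derivative is at most $4\sum_wc_wR_H(w)\le4|T|$ in absolute value, so this interval contributes a negligible amount. A union bound over triples completes the proof. □

### B.4 Proof of Theorem 4.4

**Initial terminals.** Put one fixed vertex in $T_0$, and add each other vertex independently with probability $1/k$. A fixed sequence of $2k\lambda$ distinct vertices avoids $T_0$ with probability at most $e^{-2\lambda}$. Markov's inequality and a union bound over starting vertices give part 1.

Run $k\lambda$ walks from every vertex until they reach $T_0$. For $v\notin T_0$, let $S_v$ be the set of starting vertices of those walks that visit $v$. W.h.p.,
$$x\notin S_v\ \Longrightarrow\ h_{T_0}(x,v)\le1/k,\qquad\qquad \sum_v|S_v|\le2nk^2\lambda^2 .$$
Add to $T_0$ the at most $n/k$ vertices with $|S_v|>2k^3\lambda^2$, and set $S_v=\emptyset$ for all $v\in T_0$. The implication above holds simultaneously for all later terminal sets.

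**Tracking $\tau_e(A/T)$.** For $e=(a,a')$, let $S_e=S_a\cup S_{a'}$. Let $\tau^-_e$ be the leverage of $e$ when $T$ and all vertices outside $S_e$ are merged. We claim
$$\tau_e(A/T)-4/k\le\tau^-_e\le\tau_e(A/T). \tag{5}$$
The upper bound is Rayleigh monotonicity.

For the lower bound, let $u$ be the potential of a unit current from $a$ to $a'$ in $A/T$, with $u=0$ on $T$. Put $r=R_{A/T}(e)=\mathcal E(u)$. Then $u(a)\ge0\ge u(a')$ and $u(a)-u(a')=r$. Since $u$ is harmonic outside $T\cup\{a,a'\}$, we have $|u|\le r/k$ outside $S_e$.

The function $u'=\operatorname{sgn}(u)(|u|-r/k)_+$ vanishes on the merged set and has energy at most $r$. By the variational formula, the resistance after merging is at least
$$2\nabla_eu'-\mathcal E(u')\ge r-4r/k.$$
This proves (5).

We compute $\tau^-_e$ by Gaussian elimination on $S_e\setminus T$, and recompute it whenever a vertex of $S_e$ becomes a terminal. The total time is $n\,\mathrm{poly}(k)$. No further randomness is used, so adaptive terminals are allowed.

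**Restricting the weights.** For each power of two $\theta$, let $E_\theta$ be the set of edges with $c_e\in[\theta,2\theta)$. There are $O(\lambda)$ nonempty classes. Form $A_\theta$ by dropping edges lighter than $\theta/k^2$ and capping conductances at $2\theta k^2$. We claim that initially
$$\sum_{e\in E_\theta}\big(\tau_e(A_\theta)-\tau_e(A)\big)=\widetilde O(n/k). \tag{6}$$

For $t\ge0$, multiply the light conductances by $e^{-t}$. Do the same to the heavy ones until they reach the cap, which happens by time $2\lambda$. For $e\in E_\theta$, the leverage tends to $\tau_e(A_\theta)$, and
$$\frac{d\tau_e}{dt}=\sum_{f\text{ changing}}Y_{ef}^2 .$$
The maximum principle gives $|Y_{ef}|\le\sqrt{\min(c_e,c_f)/\max(c_e,c_f)}$. This is at most $e^{-t/2}/k$ for light $f$ and at most $1/k$ for heavy $f$. By Tool A.3, $\sum_{e,f}|Y_{ef}|=O(n\log^2n)$ at every time. Integrating over $t$ gives (6).

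**Tracking an upper bound on $\tau_e(A)$.** Apply Tool A.4 to the unweighted graph of each $A_\theta$, with $\phi=1/(\chi k)$. Let $B_\theta$ be the current $A_\theta$ without the $O(b)$ edges it selects. For $e\in E_\theta$, set $\tau^+_e=\tau_e(B_\theta)$ if $e\in B_\theta$, and $\tau^+_e=1$ otherwise.

Then $\tau_e^+$ never decreases, and $\tau^+_e\ge\tau_e(A)$. By Foster's theorem and monotonicity, removing an edge raises the total leverage of any set of other edges by at most $1$. Together with (6), this gives
$$\sum_{e\in A}\tau^+_e\le n-1+\widetilde O(b). \tag{7}$$

Let $\boldsymbol P=\boldsymbol I-B_\theta/(12\theta k^2)$, which is a lazy symmetric transition matrix. By Cheeger's inequality, its spectral gap on each component is $k^{-O(1)}$. So the series
$$\tau_e(B_\theta)=\frac{c_e}{12\theta k^2}\sum_{j\ge0}\boldsymbol b_e^\top\boldsymbol P^j\boldsymbol b_e$$
can be cut after $\mathrm{poly}(k)$ terms with error at most $1/(2k)$. Estimate these terms from $\mathrm{poly}(k)$ stored walks per vertex, each driven by its own fixed random numbers. When an edge is removed, rerun the walks that visit its ends.

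The sequence of networks $B_\theta$ depends only on the requested deletions, so it is independent of these random numbers. At each time, the stored walks are therefore independent walks of the current chain. Hoeffding's inequality gives estimates $\widehat\tau_e$ with $|\widehat\tau_e-\tau_e^+|\le1/k$ at all times, w.h.p.

Since $\boldsymbol P$ is doubly stochastic, w.h.p. only $\mathrm{poly}(k)$ walks visit any one vertex. The total time is again $n\,\mathrm{poly}(k)$.

**The rates.** Put $\widehat s_e=\widehat\tau_e-\tau^-_e+1/k$. By (5),
$$s_e\le\widehat s_e\le\bar s_e:=\tau^+_e-\tau_e(A/T)+6/k\le2 .$$
Each $\bar s_e$ is nondecreasing in time. Foster's theorem gives $\sum_e\tau_e(A/T)=n-|T|$. By (7), $\sum_e\bar s_e\le|T|+\widetilde O(b)$, even when the $O(b)$ deleted edges keep their last values.

Let $p_f$ be the least multiple of $1/k$ that exceeds every value taken so far by $\sum_{e\cap f\ne\emptyset}\widehat s_e$. Each edge meets at most five edges, including itself. Parts 2 and 3 follow. □

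### B.5 Proof of Theorem 4.6

**Terminals.** There are at most $O(nk)$ tokens, so the loop terminates and each token lies in at most $\lambda$ relieved blocks. By Theorems 4.4 and 4.5, the number of auxiliary terminals at any moment is at most
$$\tfrac1{10}\sum_fp_f\le\tfrac12|T|+\widetilde O(b).$$
The other terminals number $\widetilde O(b)$. Hence $|T|=\widetilde O(b)$ and $\sum_fp_f=\widetilde O(b)$ throughout the phase.

**Correctness.** Condition on the entire execution of Steps 1 and 2, which is independent of the probes. Regard each probe as a pair of infinite walks in the initial network. Deleted edges join terminals, so these walks, stopped at the current $T$, have the correct law in the current network. After each request, the probes thus have exactly the distribution of Section 4.2.

**Changes.** W.h.p., $\widetilde O(\rho b)$ probes are launched in total. When a request has been processed, the binary expansion of the number of tokens partitions them into at most $\lambda$ relieved blocks. Their total load at any nonterminal is then at most $\lambda\Lambda$.

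Suppose the next request creates a set $D$ of terminals, including auxiliary ones. The number of existing probes meeting $D$ is Poisson with mean at most $\rho\lambda\Lambda|D|$, so w.h.p. it is at most twice this bound. Summing over requests gives $\widetilde O(\rho b)$ truncations.

Between truncations, the length of a probe only increases, and by a factor of at most $11k$. Its rounded conductance therefore changes $\widetilde O(1/\delta)$ times. The total number of changes is $\widetilde O(\rho b/\delta)=\widetilde O(b/\delta^3)$.

**Time.** Store probes as in Lemma B.2, with a list at each vertex of the probes that visit it as a nonterminal, and at each edge of the probes that use it. Truncations occur at first visits, so the needed traversal counts are available. Each probe is affected by $\mathrm{poly}(k)$ truncations and rate changes, each handled in time $\mathrm{poly}(k)$. Tracking and relieving take $n\,\mathrm{poly}(k)$ time in total.

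**Conductances.** Let those of $A$ lie in $[c_-,c_+]$. Every length is at least $1/(kc_+)$. A stopped walk traverses an edge $f$ at most $2nc_f/c_-$ times in expectation, because every resistance is at most $n/c_-$. By Markov's inequality, w.h.p. every probe has length at most $N^{O(1)}/c_-$ throughout the phase. □

### B.6 Proof of Theorem 4.7

Set $\delta=\epsilon/\lambda$. We maintain dynamic networks $G_0,G_1,\dots$, where $G_0$ is the input. Each has at most $N$ edges, as shown below.

**One level.** Let $[c_-,c_+]$ bound the conductances of $G_i$. A phase that starts with $m$ edges lasts for $1+\lfloor m/k\rfloor$ operations on $G_i$.

At its start, give each vertex one copy per incident edge, and let the first copy represent it. Arrange all copies on one path, with copies of the same vertex consecutive. A path edge has conductance $\Omega=N^5c_+$ if it joins copies of the same vertex, and $\omega=N^{-5}c_-$ otherwise. Together with the original edges, this forms a network $A$ of maximum degree $3$. Path edges are never deleted, so $A$ stays connected.

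Run Algorithm 1 on $A$, and handle operations as follows.

- An inserted edge goes into a separate network $K$, and the representatives of its ends become terminals. An end with no copy in $A$ is simply a vertex of $K$.
- An edge of $K$ is deleted directly. An edge of $A$ is deleted after its ends become terminals.
- A query makes the representatives of its vertices terminals and is then passed to the next level.

The next level is $G_{i+1}=\widetilde H+K$. When the phase ends, all its edges are deleted before the next phase begins. Levels use independent randomness. The operations seen by a level depend only on earlier levels, so Theorem 4.6 applies to each.

**Error.** We first compare $A+K$ with $G_i$. The edges other than the $\Omega$-edges have total conductance at most $3Nc_+$. Contracting the $\Omega$-edges changes a resistance between representatives by at most $2N/\Omega$, while that resistance is at least $1/(3Nc_+)$.

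For voltages, raise $\Omega$ continuously to infinity. On each $\Omega$-edge, $|\nabla g|\le1/\Omega$ and $|\nabla F|\le3Nc_+/\Omega$, since the total current between the poles is at most $3Nc_+$. By Lemma B.1(a), the voltage changes by at most $6N^2c_+/\Omega$.

After contraction, eliminate all vertices outside the component of $G_i$ containing the query. What remains is that component plus edges of total conductance at most $2N\omega$. By (d), their effect is at most $2N^2\omega/c_-$.

All these errors are $O(N^{-3})$. By Theorem 4.6, $G_{i+1}$ therefore $2\delta$-matches $G_i$ on the query vertices.

**Recursion.** By Theorem 4.6, there is $\gamma=(\lambda/\epsilon)^{O(1)}$, with $\gamma\ge\lambda/\epsilon$ and independent of $k$, such that a phase of length $q$ sends at most $\gamma q$ operations to the next level. This count includes construction and removal. Choose
$$k=\big\lceil2\chi\gamma\exp\sqrt{\ln N\ln\gamma}\,\big\rceil .$$

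If $G_i$ always has at most $M_i$ edges, where $M_i\ge k$, then $G_{i+1}$ has at most $2\gamma M_i/k$. After $J\le1+\sqrt{\ln N/\ln\gamma}$ levels, at most $k$ edges remain. Queries on this last level are answered by Gaussian elimination.

The total error is at most $2J\delta\le\epsilon/2$. Each level widens the conductance range by a factor $N^{O(1)}$. All conductances therefore lie within $\exp(\pm O(\log^{3/2}N))$, which verifies the assumption of Section 3.3.

A phase is at most twice as long as its predecessor, and the first has length one. So $q$ operations at a level start phases of total length at most $3q$. They cost $q\,\mathrm{poly}(k)$ time and cause at most $3\gamma q$ operations at the next level. The amortized time is
$$(3\gamma)^J\,\mathrm{poly}(k)=\chi^{O(1)}\exp\big(O(\sqrt{\ln N\ln\gamma})\big),$$
which is (2). There are $N^{O(1)}$ operations over all levels, so a union bound covers every failure event. □
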